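\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}^D}
\newcommand{\hQ}{\hat{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of Linear Convergence for the Local Solver\\ in Distributed Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Huroyan and Lerman for the distributed Geometric Median Subspace algorithm. Each node in this algorithm minimizes a smoothed sum of norms plus a linear term by solving a sequence of Lyapunov equations. The theorem states that the solutions converge $r$-linearly to the unique minimizer. We subtract the equation of the minimizer from that of an iterate and apply the Cauchy--Schwarz inequality. This shows that every step contracts the error in the norm defined by the current weights. Uniqueness, convergence and the linear rate all follow from this estimate. The proof is self-contained, does not differentiate the objective, and holds under weaker assumptions than the original one.
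\end{abstract}

\section{Introduction}

Robust Subspace Recovery (RSR) seeks a low-dimensional subspace that fits the inliers of a dataset corrupted by outliers. The Geometric Median Subspace (GMS) algorithm of Zhang and Lerman \cite{ZL} approaches it by minimizing a sum of norms over the symmetric matrices of trace one. Huroyan and Lerman \cite{HL} extended GMS to data that is spread over a network. In their method the dual variables add a linear term to the objective of each node, and the node minimizes the result by Iteratively Reweighted Least Squares (IRLS). Their main theorem is the $r$-linear convergence of this local iteration.

There are several approaches to linear rates for IRLS. The classical one, which originates in the study of Weiszfeld's method \cite{W}, compares the Hessian of the objective with that of a quadratic majorizer \cite{VE,CM,Ch}. It is the approach of \cite{ZL} and \cite{HL}. Another one contracts the objective values, given quadratic growth \cite{Bo} or strong monotonicity \cite{HS}. A third one lets the smoothing parameter decrease and relies on conditions for exact recovery, as in sparse recovery \cite{DDFG} and in nonconvex RSR \cite{LLMZ}. We know of no earlier proof of the theorem of \cite{HL} other than the original one.

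This work proves the theorem by estimating the error directly. The weights at a matrix $Q$ define a norm $\|\cdot\|_Q$. We show that on a sublevel set of the objective, the IRLS map $T$ and a minimizer $\hQ$ satisfy
\[
\|T(Q)-\hQ\|_Q\le\theta\,\|Q-\hQ\|_Q\quad\text{with }\theta<1 .
\]
The usual descent inequality shows that the ratios of consecutive weights tend to $1$, so the change of norm between steps does not affect the conclusion.

The rest of the paper has three parts: \S\ref{sec:review} recalls the local problem and its iteration; \S\ref{sec:main} states the theorem and relates our argument to earlier ones; and Appendix~\ref{sec:proof} contains the complete proof.

\section{Review of the Local Problem of Distributed GMS}
\label{sec:review}

We fix one node and omit its index. Let $\cS$ be the space of real symmetric $D\times D$ matrices, and let
\[
\bbH=\{Q\in\cS:\tr(Q)=1\},\qquad \bbH_0=\{E\in\cS:\tr(E)=0\}.
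\]
We take $D\ge2$, since otherwise $\bbH$ is a single point. The Euclidean, spectral and Frobenius norms are written $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The node holds a finite dataset $\cX\subset\R^D$, on which the following condition of \cite{ZL} is imposed.

\begin{definition}
The two-subspaces criterion holds for $\cX$ if no union of two proper linear subspaces of $\R^D$ contains $\cX$.
\end{definition}

In particular, such a dataset spans $\R^D$. Given $\delta>0$ and $A\in\cS$, the local problem is to minimize over $\bbH$ the function
\begin{equation}
\label{eq:G}
G(Q)=\sum_{x\in\cX}h(\|Qx\|)+\tr(AQ),\quad\text{where}\quad
h(r)=\begin{cases} r, & r\ge\delta;\\[2pt] \dfrac{r^2}{2\delta}+\dfrac{\delta}{2}, & 0\le r<\delta.\end{cases}
\end{equation}
For $Q\in\cS$, set
\[
w_x(Q)=\max(\|Qx\|,\delta)\qquad\text{and}\qquad R(Q)=\sum_{x\in\cX}\frac{xx^T}{2\,w_x(Q)} .
\]
For $Q\in\bbH$, let $T(Q)$ be the matrix $P\in\bbH$ that solves the Lyapunov equation
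\begin{equation}
\label{eq:lyap}
P\,R(Q)+R(Q)\,P+A=cI\quad\text{for some }c\in\R .
\end{equation}
Its existence and uniqueness are part of Theorem~\ref{th:main} below. Algorithm~1 of \cite{HL}, run without stopping, is the iteration $Q^{t+1}=T(Q^t)$ with $Q^0=I/D$.\footnote{This is how the iterates are defined in \cite[eq.~(12)]{HL}; we use the numbering of the arXiv version. The closed formula for $c$ in \cite[eq.~(15)]{HL} has a misprint: to give trace one, its weights should be evaluated at the current iterate.} The assumptions on $A$ in \cite{HL} are
\begin{equation}
\label{eq:old}
\tr(A)=0\qquad\text{and}\qquad \|A\|_2\le 1\big/\tr\big(R(I)^{-1}\big).
\end{equation}

\section{Convergence of the Local Iteration}
\label{sec:main}

We state the theorem in \S\ref{sec:statement}, compare its proof with earlier work in \S\ref{sec:compare} and examine an example in \S\ref{sec:example}.

\subsection{The Convergence Theorem}
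\label{sec:statement}

\begin{definition}
Matrices $Q^t$ converge $r$-linearly to $\hQ$ if there are $C>0$ and $q\in(0,1)$ such that $\|Q^t-\hQ\|_F<Cq^t$ for all $t\ge0$.
\end{definition}

The proof of the next theorem appears in Appendix~\ref{sec:proof}.

\begin{theorem}
\label{th:main}
Let $\cX$ satisfy the two-subspaces criterion, let $\delta>0$, and let $m>0$ be the smallest eigenvalue of $R(I)$. Assume that $A\in\cS$ satisfies
\begin{equation}
\label{eq:new}
\|A\|_2<2m .
\end{equation}
Then $T$ is well defined on $\bbH$, and $G$ has a unique minimizer $\hQ$ in $\bbH$. For every $Q^0\in\bbH$, the iterates $Q^{t+1}=T(Q^t)$ converge $r$-linearly to $\hQ$.
\end{theorem}

Since $\tr(R(I)^{-1})\ge1/m$, condition \eqref{eq:old} gives $\|A\|_2\le m$ and hence \eqref{eq:new}. Theorem~\ref{th:main} therefore contains Theorem~1 of \cite{HL}. It also allows a larger $A$, of any trace, and a starting point that is not positive definite.

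\subsection{Comparison with Earlier Proofs}
\label{sec:compare}

The proof in \cite{HL} first studies the Lyapunov equation in three lemmas, which concern the trace of its solution, positive definiteness and the continuity of $T$. After establishing descent, it identifies the subsequential limits as minimizers, uses the strict convexity theorem of \cite{ZL}, and passes to the full sequence by a theorem of Ostrowski. The rate is then obtained from Theorem~6.1 of Chan and Mulet \cite{CM}, after checking two lists of hypotheses.

Of this argument we keep the descent inequality. The map $T$ is well defined because \eqref{eq:lyap} is a normal equation, and a one-line lower bound on $G$ keeps the iterates bounded. The contraction estimate \eqref{eq:contract} replaces everything else. It also avoids the quadratic growth bound on $G$ that one would have to establish before applying a general result such as that of \cite{Bo}. The pointwise strong monotonicity assumed in \cite{HS} is unavailable here, since $h$ is linear on $[\delta,\infty)$.

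Several of our ingredients are known. The descent inequality \eqref{eq:descent} is standard for Weiszfeld-type methods and appears in \cite{HL}. We derive it from the usual half-quadratic representation of $h$ (see, e.g., \cite{Be}). The weak form \eqref{eq:normal} is the customary way of writing the Ka\v{c}anov iteration \cite{HS}. The closest precedent for the contraction estimate is the local rate analysis of Daubechies, DeVore, Fornasier and G\"unt\"urk \cite[\S6]{DDFG}, who also test the normal equation with the new error and apply the Cauchy--Schwarz inequality. They use the null space property near a sparse solution and prove convergence separately. Here the estimate holds on a whole sublevel set, so it also yields convergence and uniqueness. Finally, Lemma~\ref{lem:two} is a form of the fact behind the strict convexity in \cite[Theorem~2]{ZL}. We prove it by the familiar argument for the orthogonality of eigenvectors.

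\subsection{An Example}
\label{sec:example}

The following example is not needed for the proof. Let $D=2$ and $\delta=1/2$, and let $\cX$ consist of the unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. The two-subspaces criterion holds, $\sum_{x\in\cX} xx^T=\frac32I$ and $m=3/4$. Put $E=\diag(1,-1)$ and $Q_s=I/2+sE$.

First, the constant $2$ in \eqref{eq:new} cannot be increased. If $A=-\alpha E$, then $G(Q_s)=(3-2\alpha)s+O(1)$ as $s\to\infty$. Thus $G$ has no minimizer when $\alpha>3/2=2m$.

Second, $G$ need not be twice differentiable at its minimizer, although the last step of the proof in \cite{HL} uses this property. Let $A=0$. Then $T(I/2)=I/2$, so $\hQ=I/2$. We have $h(r)=r+\max(1/2-r,0)^2$. Each $\|Q_sx\|=1/2+s\,x^TEx+O(s^2)$ is smooth near $s=0$, and the three values of $x^TEx$ are $1$, $-1/2$ and $-1/2$. Hence $G(Q_s)$ is a smooth function plus a term that equals $s^2/2+O(|s|^3)$ for $s>0$ and $s^2+O(|s|^3)$ for $s<0$. Such cases require no special treatment below.

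\appendix

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

We draw one consequence of the two-subspaces criterion in \S\ref{sec:lemma} and prove the theorem in \S\ref{sec:conclusion}. All sums are over $x\in\cX$.

\subsection{Preliminary Lemma}
\label{sec:lemma}

\begin{lemma}
\label{lem:two}
Let $\cX$ satisfy the two-subspaces criterion, $Q\in\bbH$ and $0\ne E\in\bbH_0$. Then there is $x\in\cX$ for which $Ex$ is not a scalar multiple of $Qx$.
\end{lemma}

\begin{proof}
Suppose that $Ex=\lambda_xQx$ with $\lambda_x\in\R$ for all $x\in\cX$. Since $\cX$ spans $\R^D$ and $Q\neq0$, there is $y\in\cX$ with $Qy\ne0$. By the symmetry of $E$ and $Q$, every $x\in\cX$ satisfies
\[
(\lambda_x-\lambda_y)\langle x,Qy\rangle=\langle Ex,y\rangle-\langle x,Ey\rangle=0 .
\]
Thus $\cX\subset(Qy)^\perp\cup\ker(E-\lambda_yQ)$, and the criterion forces $E=\lambda_yQ$. Taking traces gives $\lambda_y=0$, so $E=0$, a contradiction.
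\end{proof}

\subsection{Conclusion of Theorem \ref{th:main}}
\label{sec:conclusion}

\noindent\textit{Step 1:} \textbf{The normal equation and descent.}
Fix $Q\in\bbH$. Since $\cX$ spans $\R^D$, the formula
\[
\langle P,E\rangle_Q=\sum_x\frac{\langle Px,Ex\rangle}{w_x(Q)}=\tr\big((P\,R(Q)+R(Q)\,P)\,E\big)
\]
defines an inner product on $\cS$, with norm $\|\cdot\|_Q$. A matrix $M\in\cS$ is a multiple of $I$ exactly when $\tr(ME)=0$ for all $E\in\bbH_0$. Hence \eqref{eq:lyap} is equivalent to
\begin{equation}
\label{eq:normal}
\langle P,E\rangle_Q=-\tr(AE)\quad\text{for all }E\in\bbH_0 .
\end{equation}
This asks $P-Q\in\bbH_0$ to represent a given linear functional on the inner product space $\bbH_0$. It therefore has exactly one solution $P=T(Q)$ in $\bbH$.

The function $s\mapsto r^2/s+s$ decreases for $0<s<r$ and increases for $s>r$. Consequently $h(r)=\min_{s\ge\delta}\frac12(r^2/s+s)$, with the minimum at $s=\max(r,\delta)$. The choice $s=w_x(Q)$ gives the exact value of $h(\|Qx\|)$ and an upper bound for $h(\|Px\|)$. So, for $P=T(Q)$,
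\begin{equation}
\label{eq:descent}
G(Q)-G(P)\ \ge\ \tfrac12\|Q\|_Q^2-\tfrac12\|P\|_Q^2+\tr\big(A(Q-P)\big)\ =\ \tfrac12\|Q-P\|_Q^2 ,
\end{equation}
where the equality uses \eqref{eq:normal} with $E=Q-P$.

\medskip
\noindent\textit{Step 2:} \textbf{Boundedness.}
Let $|Q|=(Q^2)^{1/2}$. We have $h(\|Qx\|)\ge\|Qx\|=\big\||Q|x\big\|\ge x^T|Q|x/w_x(I)$. Summing over $x$ and evaluating the traces in an eigenbasis of $Q$ gives
\[
G(Q)\ \ge\ 2\tr\big(R(I)\,|Q|\big)+\tr(AQ)\ \ge\ (2m-\|A\|_2)\tr(|Q|).
\]
By \eqref{eq:new} and the continuity of $G$, the set $\cK=\{Q\in\bbH:G(Q)\le G(Q^0)\}$ is compact, and $G$ has a minimizer $\hQ$ in $\bbH$. By \eqref{eq:descent}, all iterates lie in $\cK$ and every minimizer is a fixed point of $T$.

\medskip
\noindent\textit{Step 3:} \textbf{Contraction and uniqueness.}
Put $z_x=\hQ x/w_x(\hQ)$, so that $\|z_x\|\le1$. If $0\ne E\in\bbH_0$, then $|\langle z_x,Ex\rangle|\le\|Ex\|$ for all $x\in\cX$. By Lemma~\ref{lem:two} applied to $\hQ$, at least one of these inequalities is strict. Hence there is $\theta\in(0,1)$ such that
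\begin{equation}
\label{eq:theta}
\sum_x\frac{\langle z_x,Ex\rangle^2}{w_x(Q)}\ \le\ \theta^2\,\|E\|_Q^2\quad\text{for all }Q\in\cK\text{ and }E\in\bbH_0 .
\end{equation}
Indeed, the ratio of the sum to $\|E\|_Q^2$ is continuous and less than $1$ on the compact set $\cK\times\{E\in\bbH_0:\|E\|_F=1\}$, and it is unchanged by scaling $E$.

Now let $Q\in\cK$ and $E=T(Q)-\hQ$. Equation \eqref{eq:normal}, at $Q$ and at the fixed point $\hQ$, gives $\langle T(Q),E\rangle_Q=-\tr(AE)=\langle\hQ,E\rangle_{\hQ}$. Therefore
\[
\|E\|_Q^2=\langle\hQ,E\rangle_{\hQ}-\langle\hQ,E\rangle_Q
=\sum_x\frac{\big(w_x(Q)-w_x(\hQ)\big)\,\langle z_x,Ex\rangle}{w_x(Q)} .
\]
Since $|w_x(Q)-w_x(\hQ)|\le\|(Q-\hQ)x\|$, the Cauchy--Schwarz inequality and \eqref{eq:theta} bound the last sum by $\|Q-\hQ\|_Q\cdot\theta\|E\|_Q$. That is,
\begin{equation}
\label{eq:contract}
\|T(Q)-\hQ\|_Q\ \le\ \theta\,\|Q-\hQ\|_Q\quad\text{for all }Q\in\cK .
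\end{equation}
Any minimizer $Q$ lies in $\cK$ and satisfies $T(Q)=Q$, so \eqref{eq:contract} forces $Q=\hQ$.

\medskip
\noindent\textit{Step 4:} \textbf{The linear rate.}
The weights $w_x$ are bounded on $\cK$ and $\cX$ spans $\R^D$. So there is $a>0$ with $\|\cdot\|_Q\ge a\|\cdot\|_F$ for all $Q\in\cK$. The values $G(Q^t)$ are nonincreasing and bounded below, so \eqref{eq:descent} gives $Q^{t+1}-Q^t\to0$. Hence $w_x(Q^{t})-w_x(Q^{t+1})\to0$ for each $x$, and since $w_x\ge\delta$,
\[
\kappa_t:=\max_{x\in\cX}\frac{w_x(Q^t)}{w_x(Q^{t+1})}\longrightarrow1 .
\]
Let $e_t=\|Q^t-\hQ\|_{Q^t}$. By the definition of the norms and \eqref{eq:contract},
\[
e_{t+1}\ \le\ \sqrt{\kappa_t}\,\|Q^{t+1}-\hQ\|_{Q^t}\ \le\ \theta\sqrt{\kappa_t}\;e_t .
\]
Fix $q\in(\theta,1)$. Then $e_{t+1}\le q\,e_t$ for all large $t$. Thus there is $C>0$ such that $\|Q^t-\hQ\|_F\le e_t/a<Cq^t$ for all $t\ge0$. \qed

\end{document}
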